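# Uniformly efficient predictors for the Ornstein-Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Titre :** Prédicteurs uniformément efficaces pour le processus d'Ornstein-Uhlenbeck

**Abstract:** A stationary Ornstein-Uhlenbeck process with unknown drift coefficient $\theta$ is observed on $[0,T]$ and predicted at horizon $h$. The asymptotic bound of efficiency for this problem is $h^2e^{-2\theta h}/T$. We ask whether one predictor can meet this bound at a finite $T$ for all $\theta>0$ simultaneously.

We give an explicit plug-in predictor that does so as soon as $T/h$ exceeds a universal constant. The minimax ratio of the quadratic error of prediction (QEP) to the bound is $1-2\sqrt2\,h/T+o(h/T)$. At horizon zero, where the drift is predicted, the minimax error is exactly $1/T$ for every $T>0$.

The same minimax results hold for the quadratic error of estimation of the regression function (QER). There, however, no plug-in estimator meets the bound uniformly, even asymptotically. The linear regression function has to be estimated by a nonlinear one.

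**Résumé :** Nous construisons un prédicteur du processus d'Ornstein-Uhlenbeck dont l'erreur quadratique reste sous la borne asymptotique d'efficacité pour toutes les valeurs du paramètre, dès que $T/h$ est assez grand. Nous calculons le risque minimax au second ordre, et exactement à l'horizon nul. Pour l'estimation de la fonction de régression, ces valeurs restent valables, mais aucun estimateur plug-in ne les atteint.

**Keywords:** prediction, regression, minimax risk, second order efficiency, Ornstein-Uhlenbeck process

**AMS subject classifications:** 62M20, 62C20, 62M05

## 1. Introduction

We consider the prediction of $X_{T+h}$ from $X_{(T)}=(X_t,0\le t\le T)$, where
$$dX_t=-\theta X_t\,dt+dW_t,\qquad X_0\sim\mu_\theta=\mathcal N\big(0,\tfrac1{2\theta}\big),$$
and $\theta>0$ is unknown. The regression function is $r(x,\theta)=xe^{-\theta h}$. An estimator $\widehat r_T(x)$ of it is any measurable function of $x$ and $X_{(T)}$. Bosq and Onzon [3] attach two risks to $\widehat r_T$, the QEP and the QER:
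$$R_T(\theta)=\mathrm E_\theta\big(\widehat r_T(X_T)-r(X_T,\theta)\big)^2,\qquad \rho_T(\theta)=\int\mathrm E_\theta\big(\widehat r_T(x)-r(x,\theta)\big)^2d\mu_\theta(x).$$
They show that, under regularity conditions, the best possible behavior of both risks as $T\to\infty$ is given by the asymptotic bound of efficiency
$$\mathrm{ABE}_T(\theta)=\frac{h^2e^{-2\theta h}}{T}.$$
This behavior is obtained by plugging in the maximum likelihood estimator (MLE).

In the simulations of [3], the time needed to approach the bound changes with $\theta$ and $h$. In fact no value of $T$ serves for all $\theta$, since the ratio $R_T(\theta)/\mathrm{ABE}_T(\theta)$ of the maximum likelihood predictor is unbounded in $\theta$ (Remark 2.1). This leads to the following question.

*Is there a predictor such that, at a finite time $T$, $R_T(\theta)\le \mathrm{ABE}_T(\theta)$ for every $\theta>0$? Is the answer the same for the QER?*

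We call such a procedure *uniformly efficient*. The arguments behind the ABE break down at both ends of the parameter space. When $\theta h^2/T$ is large, the regression function cannot be linearized in $\theta$. When $\theta T$ is bounded, the process is close to a unit root and is not locally asymptotically normal. For a random walk, for instance, the statistical error of the least squares predictor is asymptotically twice its stationary value (see [6]).

The results we know of do not settle the question. Onzon [11] extends the theory of [3] to locally asymptotically normal families, at a fixed parameter. Blanke and Bosq [2] construct Bayesian predictors for this process. Mas and Roche [10] obtain minimax prediction rates for functional autoregressions, up to constants. The closest work is that of Hansen [5], who explores minimax efficiency near a unit root numerically. We have found no exact minimax value for the prediction of an autoregression with unknown coefficient.

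To describe our results, let
$$M_1=\inf_{\widehat r_T}\sup_{\theta>0}\frac{R_T(\theta)}{\mathrm{ABE}_T(\theta)},\qquad M_2=\inf_{\widehat r_T}\sup_{\theta>0}\frac{\rho_T(\theta)}{\mathrm{ABE}_T(\theta)}.$$
Define $M_0$ like $M_2$, with the infimum restricted to estimators that are linear in $x$. These include all plug-in estimators $r(\cdot,\widehat\theta_T)$.

In section 2 we see that the three quantities depend only on $\eta=h/T$. The case $\eta=0$ stands for the limiting problem in which $r(x,\theta)$ is replaced by the drift $-\theta x$, and the ABE by $1/T$.

In section 3 we study the statistics
$$\widetilde\theta_T=\Big(\frac1T+\frac{T}{2\int_0^TX_t^2dt}\Big)e^{-(X_0^2+X_T^2)/T},\qquad
\widetilde\theta_T(x)=\Big(\frac2T+\frac{T}{2\int_0^TX_t^2dt}\Big)e^{-(X_0^2+X_T^2+2x^2)/T}.$$
We prove that, for all $\theta>0$ and all $T>0$,
$$\mathrm E_\theta\big[X_T^2(\widetilde\theta_T-\theta)^2\big]<\frac1T,\qquad \int x^2\,\mathrm E_\theta\big(\widetilde\theta_T(x)-\theta\big)^2d\mu_\theta(x)<\frac1T. \tag{1}$$
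To first order in $1/T$, the statistic $\widetilde\theta_T$ is a continuous time version of the weighted symmetric estimator of Park and Fuller [12].

In section 4 we derive an information inequality for the maximal risk. Together with (1), it gives
$$M_1(0)=M_2(0)=1,\qquad\text{whereas}\qquad \liminf_{\eta\to0}M_0(\eta)>1 .$$
Thus $1/T$ is the exact minimax error at horizon zero, however short the sample.

In section 5 we treat positive horizons and obtain
$$M_i(\eta)=1-2\sqrt2\,\eta+o(\eta),\qquad i=1,2,\quad \eta\to0 .$$
In particular, when $T/h$ exceeds a universal constant, an explicit plug-in predictor is uniformly efficient for the QEP, while no plug-in estimator is uniformly efficient for the QER. The equivalence of the two risks for plug-in procedures, proved in [3] at fixed $\theta$, therefore fails in the minimax sense. It is recovered when nonlinear estimators of the regression function are allowed.

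## 2. Reduction to three estimation problems

### 2.1. Model

The process $(X_{Tt}/\sqrt T)_{t\ge0}$ is a stationary Ornstein-Uhlenbeck process with parameter $\theta T$. This change of scale turns the horizon into $\eta=h/T$, and it divides $R_T$, $\rho_T$ and the ABE by $T$. Hence we take $T=1$ from now on. Let
$$S=\tfrac12(X_0^2+X_1^2),\qquad B=\int_0^1X_t^2dt .$$
The likelihood of $X_{(1)}$ is proportional to $\sqrt\theta\exp\{-\theta(S-\frac12)-\theta^2B/2\}$ (see [7], or [3], Example 2.1).

Let $Z\sim\mu_\theta$ be independent of the process. We define three families of probability measures $\mathrm Q^i_\theta$, with expectations $\mathrm E^i_\theta$.

| $i$ | observation | $\mathrm Q^i_\theta$ | $S_i$ | $\kappa_i$ |
|---|---|---|---|---|
| $0$ | $X_{(1)}$ | $\mathrm P_\theta$ | $S$ | $1/2$ |
| $1$ | $X_{(1)}$ | $2\theta X_1^2\cdot\mathrm P_\theta$ | $S$ | $3/2$ |
| $2$ | $(X_{(1)},Z)$ | $2\theta Z^2\cdot(\mathrm P_\theta\otimes\mu_\theta)$ | $S+Z^2$ | $2$ |

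With respect to a measure that does not depend on $\theta$, the density of $\mathrm Q^i_\theta$ is
$$q_\theta=\theta^{\kappa_i}\exp\{-\theta(S_i-\tfrac12)-\theta^2B/2\}. \tag{2}$$

Put $g_\eta(\theta)=(1-e^{-\eta\theta})/\eta$ and $g_0(\theta)=\theta$. For $x\ne0$, any estimator can be written $\widehat r(x)=x(1-\eta\widehat g)$, or $-x\widehat g$ if $\eta=0$. It is linear when $\widehat g$ does not depend on $x$. Substituting $x=X_1$ for the QEP and $x=Z$ for the QER, we get
$$M_i(\eta)=\inf_{\widehat g}\ \sup_{\theta>0}\ \frac{e^{2\eta\theta}}{2\theta}\,\mathrm E^i_\theta\big(\widehat g-g_\eta(\theta)\big)^2,\qquad i=0,1,2,\quad\eta\ge0, \tag{3}$$
where $\widehat g$ ranges over all statistics of the $i$-th model.

**Remark 2.1.** By scaling, the asymptotic normality of the MLE means that $(\widehat\theta-\theta)/\sqrt{2\theta}$ tends in distribution to $\mathcal N(0,1)$ as $\theta\to\infty$. So the probability of $\{\widehat\theta\le\theta-\sqrt\theta\}$ stays away from $0$ under $\mathrm Q^0_\theta$. The same is true under $\mathrm Q_\theta^1$, because $2\theta X_1^2$ has the $\chi^2_1$ distribution under $\mathrm P_\theta$. For the MLE, the ratios of the QEP and of the QER to the ABE therefore grow at least like $(e^{\eta\sqrt\theta}-1)^2/\theta$, for every $\eta>0$.

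### 2.2. Laplace transforms

The next lemma uses the classical change of drift (see [9], ch. 17).

**Lemma 2.1.** *Let $a,\lambda>0$, $\xi=\frac{\lambda-a}{\lambda+a}$ and $z=e^{-2\lambda}$. Then*
$$\mathrm E^i_\theta\exp\Big\{-(a-\theta)S_i-\frac{\lambda^2-\theta^2}2B\Big\}=e^{-(\lambda-\theta)/2}H_i(a,\lambda),$$
*where*
$$H_0=\sqrt{\frac\theta a}\,\Omega,\qquad H_1=\frac{4\theta^{3/2}\lambda^{1/2}}{(a+\lambda)^2}\,\chi,\qquad H_2=\frac{\theta^2}{a^2}\,\Omega,$$
$$\Omega=\sqrt{\frac{1-\xi^2}{1-z\xi^2}},\qquad \chi=\frac{1+z\xi}{(1-z\xi^2)^{3/2}} .$$

*Proof.* For $i=0$, formula (2) shows that the left-hand side is $\sqrt{\theta/\lambda}\,e^{(\theta-\lambda)/2}\,\mathrm E_\lambda e^{-(a-\lambda)S}$. Under $\mathrm P_\lambda$, the variables $(X_0\pm X_1)/\sqrt2$ are independent and Gaussian, with variances $(1\pm e^{-\lambda})/(2\lambda)$. Hence
$$H_0=2\sqrt{\theta\lambda}\,\big((a+\lambda)^2-z(\lambda-a)^2\big)^{-1/2},$$
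which is the stated expression.

Time reversal preserves $\mathrm P_\theta$, $S$ and $B$. So the weight $X_1^2$ may be replaced by $S$, and $H_1=-2\theta\,\partial_aH_0$. Finally $H_2=(\theta/a)^{3/2}H_0$ by independence. □

## 3. Uniform efficiency at horizon zero

### 3.1. An integral formula for the risk

For $i=1,2$ let
$$\delta_i=\Big(i+\frac1{2B}\Big)e^{-2S_i},\qquad \mathcal R_i(\theta)=\frac1{2\theta}\mathrm E^i_\theta(\delta_i-\theta)^2 .$$
The two left-hand sides in (1) are $\mathcal R_1(\theta T)/T$ and $\mathcal R_2(\theta T)/T$. So we have to show that $\mathcal R_i<1$.

In this section $x$ denotes a variable of integration, and we write
$$\langle f\rangle=\int_0^\infty f(x)e^{-x}dx,\qquad \lambda=\theta+2x,\qquad v=\theta+x,\qquad b=\theta+2,\qquad c=\theta+4 .$$
We have $B^{-1}=\int_0^\infty e^{-tB}dt$ and $B^{-2}=\int_0^\infty te^{-tB}dt$. Substitute $t=(\lambda^2-\theta^2)/2=2xv$, so that $dt=2\lambda\,dx$. Lemma 2.1 gives
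$$\mathcal R_i(\theta)=\frac\theta2+U-V,$$
with
$$V=\mathrm E_\theta^i\delta_i=iH_i(b,\theta)+\big\langle\lambda H_i(b,\lambda)\big\rangle,\qquad
2\theta U=\mathrm E_\theta^i\delta_i^2=i^2H_i(c,\theta)+\big\langle\lambda(2i+xv)H_i(c,\lambda)\big\rangle. \tag{4}$$

A subscript $j\in\{1,2\}$ on $\xi$, $\Omega$ or $\chi$ means that $a=\theta+2j$. These quantities are regarded as functions of $x$. With $y_j=(x-j)/(\theta+2j)>-\frac12$, one has
$$\lambda=(\theta+2j)(1+2y_j),\qquad \xi_j=\frac{x-j}{v+j}=\frac{y_j}{1+y_j},\qquad 1-\xi_j^2=\frac{1+2y_j}{(1+y_j)^2}.$$

**Lemma 3.1.** *Let $\Gamma(y)=(1+2y)^{3/2}(1+y)^{-2}$ and $\Pi(y)=1+y-\frac32y^2+\frac32y^3$. For $y>-\frac12$,*
$$(1+y)\Gamma(y)\ge1+2y-\tfrac12y^2\qquad\text{and}\qquad\Gamma(y)\ge\Pi(y)-\tfrac{11}9y^4 .$$
*For $y\ge-\frac25$, we also have $\Gamma(y)\le\Pi(y)$.*

*Proof.* By Taylor's formula,
$$(1+2y)^{3/2}=1+3y+\tfrac32y^2-\tfrac12y^3+y^4K(y),\qquad K(y)=\tfrac32\int_0^1\frac{(1-t)^3\,dt}{(1+2ty)^{5/2}}. \tag{5}$$
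The function $K$ is positive, decreasing and convex, with $K(0)=-K'(0)=\frac38$. The cubic in (5) equals $(1+y)(1+2y-\frac12y^2)$, which proves the first inequality. Next,
$$(1+y)^2\big(\Gamma(y)-\Pi(y)\big)=y^4\big(K(y)-\tfrac32(1+y)\big).$$
The second inequality follows from $K(y)\ge\frac38(1-y)$ and
$$\tfrac38(1-y)-\tfrac32(1+y)+\tfrac{11}9(1+y)^2=\tfrac1{72}(7+41y+88y^2)>0 .$$
For $y\ge-\frac25$ we have $K(y)\le K(-\frac25)=(0.2^{3/2}-0.072)/0.0256<0.9\le\frac32(1+y)$, which proves the third. □

### 3.2. The QEP

**Proposition 3.1.** *For every $\theta>0$,*
$$\mathcal R_1(\theta)\le1-\frac1{16(\theta+2)^2}.$$

*Proof.* Let $w=1+xv/2$. Formula (4) reads
$$V=\frac{\theta^2\chi_1(0)}{(\theta+1)^2}+\theta\sqrt{\frac\theta b}\,\big\langle\Gamma(y_1)\chi_1\big\rangle,\qquad
U=\frac{\theta\chi_2(0)}{2b^2}+\sqrt{\frac\theta c}\,\big\langle w\,\Gamma(y_2)\chi_2\big\rangle .$$
Note that $\Gamma(y_j)=(1+\xi_j)(1-\xi_j^2)^{1/2}$.

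*Step 1: a lower bound for $V$.* We have $\chi_1\ge1+z\xi_1\ge1-\mathbb 1_{x\le1}\,e^{-2\theta-4x}/(\theta+1)$, and $\Gamma(y_1)\le1$ for $x\le1$. Replacing $\chi_1$ by $1$ therefore increases $V$ by at most
$$\frac{e^{-2\theta}}{\theta+1}\Big(\frac{\theta^2}{(\theta+1)^2}+\frac\theta5\Big)\le\Big(\frac4{27}+\frac15\Big)e^{-2\theta}\le0.349\,e^{-2\theta}.$$
For $n=0,\dots,4$, the moments $\langle(x-1)^n\rangle$ are $1,0,1,2,9$. By Lemma 3.1,
$$V\ge\frac{\theta^2}{(\theta+1)^2}+\theta\sqrt{\frac\theta b}\Big(1-\frac3{2b^2}+\frac3{b^3}-\frac{11}{b^4}\Big)-0.349\,e^{-2\theta}. \tag{6}$$

*Step 2: the factor $\chi_2$.* For $x>2$ we have $\xi_2>0$ and $z\le e^{-8}$, so $\chi_2\le1+3z\xi_2$. In this range also $\Gamma(y_2)\le2$ and $w\xi_2\le x^2/2$. Replacing $\chi_2$ by $1$ on $\{x>2\}$ therefore decreases $U$ by at most
$$3e^{-2\theta}\int_2^\infty x^2e^{-5x}dx\le0.001\,e^{-2\theta}. \tag{7}$$
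For $x\le2$ we have $\xi_2\le0$, and we use
$$\chi\sqrt{1-\xi^2}\le1\quad(-1<\xi\le0),\qquad\qquad \chi\le1\quad(-\tfrac23\le\xi\le0). \tag{8}$$
The first bound holds because $1+z\xi$ and $1-\xi^2$ are both at most $1-z\xi^2$. The second holds because $(1-z\xi^2)^{3/2}\ge1-\frac32z\xi^2\ge1+z\xi$.

*Step 3: the case $\theta\ge1$.* Here $\xi_2\ge-\frac23$ and $y_2\ge-\frac25$. For $n=0,\dots,3$, the moments $\langle w(x-2)^n\rangle$ are $c/2$, $0$, $c+2$, $2c+6$. From (7), (8) and Lemma 3.1,
$$U\le\frac\theta{2b^2}+\sqrt{\frac\theta c}\Big(\frac c2-\frac3{2c}+\frac9{c^3}\Big)+0.001\,e^{-2\theta}. \tag{9}$$

Put $s=1/b\in(0,\frac13]$. Then
$$\frac\theta2+\frac\theta{2b^2}=\frac b2-1+\frac s2-s^2,\qquad \frac{\theta^2}{(\theta+1)^2}=\frac{(1-2s)^2}{(1-s)^2}\ge1-2s-s^2,$$
$$\frac{\sqrt{\theta c}}2=\frac b2\sqrt{1-4s^2}\le\frac b2-s-s^3,\qquad \theta\sqrt{\frac\theta b}=b(1-2s)^{3/2}\ge b-3+\frac32s+\frac12s^2+\frac38s^3,$$
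where the last inequality comes from (5). Inserting these in (6) and (9), we obtain
$$\mathcal R_1(\theta)\le1-\tfrac12s^2-\tfrac{11}8s^3+s^2\sqrt{1-2s}\;C(s)+0.35\,e^{-2\theta},$$
with
$$C(s)=-6+17s-22s^2+\frac3{2s}\big(1-(1+2s)^{-3/2}\big)+9s(1+2s)^{-7/2}.$$

The fourth term of $C(s)$ equals $\frac92\int_0^1(1+2st)^{-5/2}dt$. It is convex, equal to $4.5$ at $s=0$ and less than $2.5$ at $s=\frac13$, so it is at most $4.5-6s$. The fifth term is largest at $s=\frac15$, where it is less than $0.56$. Hence
$$C(s)\le-0.94+11s-22s^2\le0.435 .$$
Moreover $0.35\,e^{-2\theta}\le\frac{11}8s^3$, since this is true at $\theta=1$ and $b^3e^{-2\theta}$ decreases. Thus $\mathcal R_1(\theta)\le1-0.065\,s^2$.

*Step 4: the case $\theta\le1$.* We have $1+\xi_2=2-\frac c{v+2}$ and $\frac w{v+2}=\frac x2+\frac{1-x}{v+2}$. Integration by parts, followed by Jensen's inequality for the density $xe^{-x}$, gives
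$$\Big\langle\frac{1-x}{v+2}\Big\rangle=\Big\langle\frac x{(v+2)^2}\Big\rangle\ge\frac1{c^2}.$$
Hence $\langle w(1+\xi_2)\rangle\le\frac c2-\frac1c$. By (7) and the first bound in (8),
$$U\le\sqrt{\frac\theta c}\Big(\frac1{2b}+\frac c2-\frac1c\Big)+0.001\le\frac{\sqrt{\theta c}}2+0.001\le\frac{2+3\theta}{2\sqrt5}+0.001\le0.45+0.68\,\theta .$$

By (2), $d\mathrm Q^1_\theta/d\mathrm Q^1_1\ge\theta^{3/2}e^{(\theta-1)/2}\ge\theta^2$. By (6), $\mathrm E^1_1\delta_1\ge0.669$. Since $\delta_1\ge0$, it follows that $V\ge\frac23\theta^2$. Therefore
$$\mathcal R_1(\theta)\le0.45+1.18\,\theta-\tfrac23\theta^2\le0.973<1-\tfrac1{64}.$$
This completes the proof. □

### 3.3. The QER

**Proposition 3.2.** *For every $\theta>0$,*
$$\mathcal R_2(\theta)\le1-\frac1{(\theta+4)^3}.$$

*Proof.* Now let $w=4+xv$. Formula (4) reads
$$V=\frac{\theta^2}{b^2}\big(2\Omega_1(0)+\langle\lambda\Omega_1\rangle\big),\qquad U=\frac\theta{2c^2}\big(4\Omega_2(0)+\langle\lambda w\Omega_2\rangle\big).$$
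We use the bounds $\sqrt{1-\xi^2}\le\Omega\le1-\frac12(1-z)\xi^2$.

By Lemma 3.1, $\langle\lambda\Omega_1\rangle\ge b\,\langle1+2y_1-\frac12y_1^2\rangle=b-\frac1{2b}$. Also $\Omega_1(0)\ge\sqrt{\theta b}/(\theta+1)$, so that
$$2\theta^2\big(1-\Omega_1(0)\big)\le\frac{2\theta^2}{(\theta+1)(2\theta+1)}\le1-\frac3{2b}.$$
Consequently
$$V\ge\frac{\theta^2c}{b^2}-\frac{(b-1)^2}{2b^3}\ge\frac{\theta^2c}{b^2}-\frac1{2c}.$$

Next, $4+\langle\lambda w\rangle=c(\theta+6)$ and $\lambda\xi_2^2=(x-2)^2(1-\xi_2^2)/c$. Hence
$$U\le\frac{\theta(\theta+6)}{2c}-\frac1{c^3}\cdot\frac\theta4\big\langle w(x-2)^2(1-\xi_2^2-z)\big\rangle .$$
We treat the three terms separately, using $w/(v+2)^2\le4/b^2+x/c$ for the second:
$$\frac\theta4\big\langle w(x-2)^2\big\rangle=\frac{\theta(\theta+8)}2=\frac{c^2}2-8,$$
$$\frac\theta4\big\langle w(x-2)^2\xi_2^2\big\rangle\le\frac\theta4\Big(\frac{32}{b^2}+\frac{24}c\Big)\le\frac{8+6\theta}c\le6,$$
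$$\frac\theta4\big\langle w(x-2)^2z\big\rangle\le\frac\theta4(3+\theta)e^{-2\theta}\le1 .$$
Thus $U\le\frac{\theta(\theta+6)}{2c}-\frac1{2c}+\frac{15}{c^3}$, and
$$\mathcal R_2(\theta)\le\frac\theta2+\frac{\theta(\theta+6)}{2c}-\frac{\theta^2c}{b^2}+\frac{15}{c^3}=1-\frac{16}{cb^2}+\frac{15}{c^3}\le1-\frac1{c^3}.\qquad\square$$

## 4. Information inequality for the maximal risk

### 4.1. Lemmas

The least favorable values of $\theta$ turn out to be large. We first describe the three models in that range.

**Lemma 4.1.** *Let $i\in\{0,1,2\}$, $N=\sqrt{2/\theta}\,(\theta^2B-\mathrm E^i_\theta\theta^2B)$ and $Y=2\theta S_i$. Under $\mathrm Q^i_\theta$, as $\theta\to\infty$, the following hold.*

1. *$N$ converges to $\mathcal N(0,1)$ in distribution and in all moments, and $2\theta B-1=\sqrt{2/\theta}\,N+\mathcal O(1/\theta)$.*
2. *$\mathrm E^i_\theta N^3\sim3\sqrt{2/\theta}$ and $\mathrm{Cov}(N^2,Y)\to0$.*
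3. *$Y$ and $(\theta B)^{-1}$ are bounded in $\mathrm L^p$ for every finite $p$.*

*Proof.* By Lemma 2.1,
$$\log\mathrm E^i_\theta e^{s\theta S_i+t\theta^2B}=\frac\theta2\big(1-\sqrt{1-2t}\big)+\log H_i\big(\theta(1-s),\theta\sqrt{1-2t}\big).$$
The last term depends on $\theta$ only through $z$. It is analytic and uniformly bounded in a fixed complex neighborhood of $(s,t)=(0,0)$. So every joint cumulant of $(\theta S_i,\theta^2B)$ that involves $S_i$ is $\mathcal O(1)$. The first three cumulants of $\theta^2B$ are $\frac\theta2,\frac\theta2,\frac{3\theta}2$ up to $\mathcal O(1)$, and the others are $\mathcal O(\theta)$. This proves everything except the assertion on $(\theta B)^{-1}$.

For that assertion, take $a=\theta\ge1$ and $\lambda=\sqrt{\theta^2+2\theta t}$ with $t\ge0$. Lemma 2.1 gives $\mathrm E^i_\theta e^{-t\theta B}\le Ce^{-\sqrt{1+2t}/2}$ with an absolute constant $C$. It remains to integrate against $t^{p-1}dt$. □

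Let $\ell_n=\partial_\theta^nq_\theta/q_\theta$ and $I_{nm}=\mathrm E^i_\theta[\ell_n\ell_m]$. By Lemma 2.1, $S_i$ and $B$ have exponential moments, so we may differentiate under the integral sign. In particular $\ell_1$ and $\ell_2$ are centered.

**Lemma 4.2.** *As $\theta\to\infty$,*
$$2\theta I_{11}=1+\frac{\iota_i+o(1)}\theta,\qquad 2\theta I_{12}\sim-\frac2\theta,\qquad 2\theta I_{22}\sim\frac1\theta,$$
*where $\iota_0=1$ and $\iota_1=\iota_2=4$.*

*Proof.* For small $s$ and $t$, formula (2) gives
$$\mathrm E^i_\theta\Big[\frac{q_{\theta+s}\,q_{\theta+t}}{q_\theta^2}\Big]=\Big(1+\frac{st}{\theta(\theta+s+t)}\Big)^{\kappa_i}\,\mathrm E^i_{\theta+s+t}\,e^{stB}.$$
Let $m(\theta)=\mathrm E^i_\theta B$. For $i=0,2$ we have $m=\frac1{2\theta}$. For $i=1$, the identity $4\theta^2\mathrm E_\theta[X_1^2X_t^2]=1+2e^{-2\theta(1-t)}$ gives $m=\frac1{2\theta}+\frac{1-e^{-2\theta}}{2\theta^2}$. Differentiating at $s=t=0$, we find
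$$I_{11}=m+\frac{\kappa_i}{\theta^2},\qquad I_{12}=2m'-\frac{2\kappa_i}{\theta^3},\qquad I_{22}=2\,\mathrm E^i_\theta B^2+\mathcal O(\theta^{-3}).$$
Finally $\mathrm E^i_\theta B^2\sim1/(4\theta^2)$ by Lemma 4.1. □

### 4.2. Lower bounds

The van Trees inequality (see [4]) is not precise enough here. We add a second derivative of the likelihood to it, in the manner of Bhattacharyya [1] and of Weinstein and Weiss [13]. The link between second order minimax risks and quadratic forms like the one below goes back to Levit [8].

**Proposition 4.1.** *Let $\varphi$ be a smooth function with compact support in $(0,\infty)$ and $\int\varphi^2=1$. As $\zeta\downarrow0$, uniformly in $\alpha\in[0,1]$,*
$$\frac1{M_i(\alpha\zeta)}\le1+\zeta\int_0^\infty\Big[8t\,\varphi'(t)^2+\Big(\alpha^2t+\frac{\iota_i-4}t\Big)\varphi(t)^2\Big]dt+o(\zeta).$$

*Proof.* Put $\eta=\alpha\zeta$, $\pi(\theta)=\zeta\varphi(\zeta\theta)^2$, $F=\pi e^{\eta\theta}$ and $\beta=2-\eta\theta$. Define $\Psi$ by
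$$\Psi q_\theta=\partial_\theta\big[F\,(q_\theta+\beta\,\partial_\theta q_\theta)\big].$$
Then $\Psi=0$ where $\pi=0$. Elsewhere
$$\Psi/F=\sigma+(1+\omega)\ell_1+\beta\ell_2,\qquad\text{with}\quad \sigma=\pi'/\pi+\eta,\quad\omega=\beta\sigma-\eta .$$

Let $\widehat g$ have a finite maximal risk in (3). We integrate by parts in $\theta$ for each observation, and then integrate over the observations. This gives
$$\int\mathrm E^i_\theta\big[(\widehat g-g_\eta(\theta))\Psi\big]d\theta=\int g_\eta'F\,d\theta=\int\pi\,d\theta=1 .$$
The Cauchy-Schwarz inequality, which also justifies the exchange of integrals, yields $1/M_i(\eta)\le J$, where
$$J=\int2\theta\,\big[\sigma^2+(1+\omega)^2I_{11}+2\beta(1+\omega)I_{12}+\beta^2I_{22}\big]\,\pi\,d\theta .$$

On the support of $\pi$, the parameter $\theta$ is of order $1/\zeta$ and $\beta$ is bounded. Moreover $\|\omega\|_{\mathrm L^2(\pi)}=\mathcal O(\zeta)$. By Lemma 4.2,
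$$J=1+\int\Big[2\theta\sigma^2+2\omega+\frac{\iota_i-4\beta+\beta^2}\theta\Big]\pi\,d\theta+o(\zeta).$$
Since $\int\pi'=0$ and $\int\theta\pi'=-1$, we have $\int(\theta\sigma^2+\omega)\pi=\int\theta\pi'^2/\pi$. Also $\beta^2-4\beta=\eta^2\theta^2-4$. The substitution $t=\zeta\theta$ completes the proof. □

**Proposition 4.2.**

1. *$M_1(0)=M_2(0)=1$. For every $T>0$, the predictor $-\widetilde\theta_TX_T$ of the drift and the estimator $x\mapsto-\widetilde\theta_T(x)\,x$ of the drift function are minimax, with maximal risk $1/T$.*
2. *For $i=1,2$, $M_i(\eta)\ge1-2\sqrt2\,\eta+o(\eta)$ as $\eta\to0$.*
3. *There exists $\varepsilon>0$ such that $M_0(\eta)\ge1+\varepsilon$ for all $\eta\in[0,\varepsilon]$.*

*Proof.* 1. Take $\alpha=0$ and let $\zeta\to0$ to get $M_i(0)\ge1$. Propositions 3.1 and 3.2 give the converse.

2\. Take $\alpha=1$. As $\iota_i=4$, the integral in Proposition 4.1 is $\int t\,(8\varphi'^2+\varphi^2)\,dt$. For $\varphi(t)^2=ke^{-kt}$ it equals $2k+1/k$, which is $2\sqrt2$ when $k=1/\sqrt2$.

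To obtain a compact support, multiply this $\varphi$ by $\psi(n^{-1}\log t)$, where $\psi$ is smooth with compact support and $\psi(0)=1$, and normalize. Since $\int t\,[\partial_t\psi(n^{-1}\log t)]^2dt=\mathcal O(1/n)$, the integral tends to $2\sqrt2$ as $n\to\infty$.

3\. For $i=0$, $\alpha=0$ and $\varphi(t)=\psi(\log t)$, the integral is $\int_{\mathbb R}(8\psi'^2-3\psi^2)$. It is negative when $\psi$ is a multiple of a sufficiently dilated bump function. With this $\varphi$, the integral stays below a negative constant for $\alpha$ in some interval $[0,\alpha_0]$, $\alpha_0>0$. Fix $\zeta$ small enough. Then $1/M_0(\eta)$ is bounded by a constant less than $1$ for all $\eta\in[0,\alpha_0\zeta]$. □

**Remark 4.1.** The coefficient $\iota_i$ explains the difference between the three problems. The weight $X_1^2$ in the QEP raises it from $1$ to $4$, which is exactly the value at which the argument of part 3 stops applying. A nonlinear estimator of the regression function obtains the same gain because the point $x$, being distributed as $\mu_\theta$, carries information on $\theta$. A plug-in estimator cannot use that information.

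## 5. Uniform efficiency at a positive horizon

### 5.1. Moments of the estimators

**Lemma 5.1.** *Let $i\in\{1,2\}$ and $u=\delta_i-\theta$. Under $\mathrm Q^i_\theta$, as $\theta\to\infty$, $u/\sqrt{2\theta}$ converges to $\mathcal N(0,1)$ in distribution and in all moments, and*
$$\mathrm E^i_\theta u\to0,\qquad \mathrm E^i_\theta u^3\sim12\,\theta .$$
*In addition, there is a constant $C$ such that*
$$\mathrm E^i_\theta e^{-t\delta_i}\le Ce^{-\theta(t-t^2)},\qquad\theta>0,\quad0\le t\le\tfrac14. \tag{10}$$

*Proof.* Let $D=2\theta B-1$, so that $\delta_i=\big(i+\frac\theta{1+D}\big)e^{-Y/\theta}$. By Lemma 4.1, in every $\mathrm L^p$,
$$u=-\theta D+\theta D^2+i-Y+\mathcal O(\theta^{-1/2}).$$
The variable $2\theta\ell_1=2\kappa_i-Y-\theta D$ is centered, and $2\kappa_i=i+2$. Therefore
$$u=-\sqrt{2\theta}\,N+2(N^2-1)-(Y-\mathrm E^i_\theta Y)+\mathcal O(\theta^{-1/2}).$$
This gives the convergence of $u/\sqrt{2\theta}$ and of $\mathrm E^i_\theta u$. It also gives
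$$\mathrm E^i_\theta u^3=-(2\theta)^{3/2}\mathrm E^i_\theta N^3+6\theta\big(2\,\mathrm E^i_\theta[N^4-N^2]-\mathrm{Cov}(N^2,Y)\big)+o(\theta)=-12\theta+24\theta+o(\theta).$$

For (10), let $\lambda=\theta/\sqrt{1+4t}$ and $a=\theta-2t\lambda$. Then
$$\delta_i\ge\frac{e^{-2S_i}}{2B}\ge2\lambda e^{-S_i}-2\lambda^2B\ge2\lambda(1-S_i-\lambda B).$$
Since $2t\lambda^2=(\theta^2-\lambda^2)/2$, Lemma 2.1 yields
$$\mathrm E^i_\theta e^{-t\delta_i}\le H_i(a,\lambda)\exp\Big\{\frac\theta2\big(1-\sqrt{1+4t}\big)\Big\}.$$
The factor $H_i(a,\lambda)$ is bounded because $a,\lambda\in[\theta/2,\theta]$. We conclude with $\sqrt{1+4t}\ge1+2t-2t^2$. □

### 5.2. The minimax risk to second order

Underestimating $\theta$ costs more than overestimating it, so we shift $\delta_i$ upwards. Fix $\gamma\in(3-\sqrt2,2)$ and let
$$\delta_i^*=\delta_i+\eta\,G(\delta_i),\qquad G(y)=\gamma y+(y-\eta^{-3/2})_+ .$$
In the original time scale, $\delta_1^*$ corresponds to the plug-in predictor $X_Te^{-h\theta^*_T}$ with
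$$\theta_T^*=\widetilde\theta_T+\frac hT\Big[\gamma\,\widetilde\theta_T+\Big(\widetilde\theta_T-\sqrt{T/h^3}\Big)_+\Big].$$
Likewise $\delta_2^*$ corresponds to the estimator $x\mapsto xe^{-h\theta_T^*(x)}$, where $\widetilde\theta_T(x)$ replaces $\widetilde\theta_T$.

**Proposition 5.1.** *For this predictor and this estimator respectively, as $\eta=h/T\to0$, both*
$$\sup_{\theta>0}\frac{R_T(\theta)}{\mathrm{ABE}_T(\theta)}\qquad\text{and}\qquad\sup_{\theta>0}\frac{\rho_T(\theta)}{\mathrm{ABE}_T(\theta)}$$
*are at most $1-(6-2\gamma)\eta+o(\eta)$. In particular, both procedures are uniformly efficient when $T/h$ exceeds a constant that depends only on $\gamma$. Moreover*
$$M_i(\eta)=1-2\sqrt2\,\eta+o(\eta),\qquad i=1,2 .$$

*Proof.* The last assertion follows from the first, by letting $\gamma\downarrow3-\sqrt2$, and from Proposition 4.2.

Write $\mathrm E$ for $\mathrm E^i_\theta$, and put $\tau=2\theta\eta^2$ and $\Delta=\eta(\delta_i^*-\theta)$. By the reduction of section 2, the ratio of the risk to the ABE is
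$$\mathcal R=\tau^{-1}\,\mathrm E\big(e^{-\Delta}-1\big)^2 .$$
It suffices to prove that
$$\limsup\frac{\mathcal R-1}\eta\le2\gamma-6 \tag{11}$$
along every sequence of pairs $(\eta,\theta)$ with $\eta\to0$. Passing to a subsequence, we assume that $\theta$, $\eta\theta$ and $\tau$ have limits in $[0,\infty]$. Note that (11) holds whenever $\limsup\mathcal R<1$.

Let $\gamma'=G(\theta)/\theta$, and let $L$ be the slope of $G$ between $\theta$ and $\delta_i$. Both lie in $[\gamma,\gamma+1]$, and
$$\Delta=\eta(1+\eta L)u+\gamma'\tau/2. \tag{12}$$
Also $\Delta\ge\eta\big(1+(\gamma+1)\eta\big)\delta_i-\eta\theta-\sqrt\eta$. Hence, for $n\in\{2,4\}$ and small $\eta$, inequality (10) gives
$$\mathrm Ee^{-n\Delta}\le C'\exp\Big\{\frac{n\tau}2\big(n(1+3\eta)^2-\gamma-1\big)\Big\}. \tag{13}$$

*Case 1: $\theta$ is bounded.* Since $\Delta\ge-\eta\theta$, we have $|e^{-\Delta}-1|\le e^{\eta\theta}|\Delta|$. By (12),
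$$\sqrt{\mathcal R}\le e^{\eta\theta}\Big((1+3\eta)\sqrt{\mathcal R_i(\theta)}+\tfrac32\sqrt\tau\Big).$$
Propositions 3.1 and 3.2 give $\limsup\mathcal R<1$.

*Case 2: $\tau\to\infty$.* Since $\gamma>1$, the bound (13) with $n=2$ shows that $\mathrm Ee^{-2\Delta}$ is bounded. So $\mathcal R\to0$.

*Case 3: $\tau\to t\in(0,\infty)$.* Then $\theta\to\infty$ and $\gamma'\to\gamma+1$. By Lemma 5.1, $\Delta$ tends in distribution to $\mathcal N\big((\gamma+1)t/2,\,t\big)$. The bound (13) with $n=4$ provides uniform integrability, so
$$\mathcal R\to\frac{e^{-(\gamma-1)t}-2e^{-\gamma t/2}+1}t .$$
The numerator vanishes at $t=0$. As $1<\gamma<2$, its derivative satisfies
$$\gamma e^{-\gamma t/2}-(\gamma-1)e^{-(\gamma-1)t}\le e^{-\gamma t/2}<1 .$$
So the limit of $\mathcal R$ is less than $1$.

*Case 4: $\theta\to\infty$ and $\tau\to0$.* We use
$$(e^{-\Delta}-1)^2=\Delta^2-\Delta^3+\tfrac7{12}\Delta^4+\mathcal O\big(|\Delta|^5(1+e^{-2\Delta})\big).$$
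By Lemma 5.1, $\Delta=\mathcal O(\sqrt\tau)$ in every $\mathrm L^p$. Together with (13), this shows that the remainder has expectation $\mathcal O(\tau^{5/2})$.

Section 3 gives $\mathrm Eu^2\le2\theta$. If $\eta\theta$ is bounded, then $L=\gamma$ with probability tending to $1$. If $\eta\theta\to\infty$, then $\eta=o(\tau)$. In both situations
$$\eta^2\,\mathrm E\big[(1+\eta L)^2u^2\big]\le\tau\big(1+2\gamma\eta+o(\eta+\tau)\big).$$
Since $\eta\sqrt\theta\to0$, Lemma 5.1 also gives $\mathrm E[(1+\eta L)u]\to0$ and $\mathrm E[(1+\eta L)^3u^3]\sim12\theta$. Expanding the powers of (12), we obtain
$$\begin{aligned}
\tau^{-1}\mathrm E\Delta^2&\le1+2\gamma\eta+\tfrac14\gamma'^2\tau+o(\eta+\tau),\\
\tau^{-1}\mathrm E\Delta^3&=6\eta+\tfrac32\gamma'\tau+o(\eta+\tau),\\
\tau^{-1}\mathrm E\Delta^4&=3\tau+o(\tau).
\end{aligned}$$
Therefore
$$\mathcal R\le1+(2\gamma-6)\eta+\frac{(\gamma'-3)^2-2}4\,\tau+o(\eta+\tau).$$
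Since $3-\sqrt2<\gamma\le\gamma'<3$, the coefficient of $\tau$ is bounded above by a negative constant. This term absorbs the error $o(\tau)$, and (11) follows. □

**Remark 5.1.** The proof gives no numerical value for the threshold on $T/h$, and we do not know whether $M_1(\eta)<1$ for every $\eta>0$. A weaker bound holds without any restriction. The map $y\mapsto e^{-hy}$ is $h$-Lipschitz on $[0,\infty)$, so (1) shows that the predictor $X_Te^{-h\widetilde\theta_T}$ satisfies
$$R_T(\theta)<\frac{h^2}T=\sup_{\theta'>0}\mathrm{ABE}_T(\theta')\qquad\text{for all }\theta,h,T>0 .$$
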